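# CONDITIONAL TEST FOR HIGH-DIMENSIONAL REGRESSION COEFFICIENTS WITH UNKNOWN ERROR VARIANCE: THE RANDOM-EFFECTS DETECTION BOUNDARY FOR EVERY DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine when the predictors left out of a Gaussian linear model can be detected, if the error variance is unknown and the design is arbitrary. There are $p$ tested predictors and $N$ residual degrees of freedom. Under the alternative, a Poisson number of effects falls on randomly chosen predictors. The standardized effects are independent draws from any distribution bounded by a multiple of $\sqrt{\log(pN)}$. Detectability is governed by one number $u$, the null mean absolute value of a variance-corrected sum of marginal likelihood ratios. No level-$\alpha$ test based on the residuals has power above $\alpha+u/2$. Conversely, suppose that the signal-to-noise ratio per degree of freedom is at most $1/\log(pN)$ and that $u$ exceeds a sufficiently large power of $\log(pN)$. Then a single marginal test has high power once the effects are enlarged by any fixed factor above one. This test does not know the variance, the sparsity or the effect distribution. As a consequence, when the signal explains a vanishing fraction of the variance and $\log N=O(\log p)$, the whole Ingster–Donoho–Jin region is detectable in every design.

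*Key words and phrases:* Arbitrary design, detection boundary, hypothesis testing, marginal screening, unknown variance.

## 1. Introduction

After a set of predictors has been identified, one wants to know whether the many remaining ones still matter. Guo, Zhong, Duan and Cui (2022) studied this question for gene expression data, in which the predictors are correlated and the error variance is unknown. They showed that a quadratic test loses power as the dimension grows, and restored power by marginal screening and data splitting. They closed by asking how well a test that thresholds the marginal statistics can perform, how to choose its threshold, and how spurious correlations affect it. Behind these questions lies a more basic one: for the design at hand, what can any conditional test detect, and can a sum of marginal scores do as well?

We consider the model
$$\mathbf Y=\mathbf X_0\boldsymbol\beta_0+\mathbf X_1\boldsymbol\beta_1+\boldsymbol\varepsilon,\qquad \boldsymbol\varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
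and the hypotheses
$$H_0:\boldsymbol\beta_1=0\qquad\text{versus}\qquad H_1:\boldsymbol\beta_1\ne0.\tag{1.2}$$
Here $\mathbf X_0$ contains the intercept and the prespecified conditioning predictors, and $\mathbf X_1$ has $p$ columns. Both matrices are fixed or conditioned on. The parameters $\boldsymbol\beta_0$ and $\sigma$ are unknown, and $N=n-\operatorname{rank}(\mathbf X_0)$.

For orthogonal designs, the sharp boundary for rare and weak effects is due to Ingster (1997) and Donoho and Jin (2004). Hall and Jin (2010) and Arias-Castro, Candès and Plan (2011) extended it to decaying or weak correlations, with known variance. Kotekal and Gao (2023) and Chhor, Mukherjee and Sen (2024) obtained worst-case rates for equicorrelated and heteroscedastic noise.

Knowledge of the variance matters a great deal. If $\sigma$ is known, the residual sum of squares detects every signal of squared length much larger than $\sigma^2\sqrt N$. If it is unknown, a signal of squared length almost $\sigma^2N$ can pass for noise. Ingster, Tsybakov and Verzelen (2010) found the sharp boundary in this wider range for designs with independent entries. Carpentier et al. (2022) obtained rates for random designs. These results do not cover a general fixed design.

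We make three contributions. First, for random effects and every design, we locate the detection boundary under unknown variance, for squared signal lengths up to $\sigma^2N/\log(pN)$. The upper and lower bounds differ by a polylogarithmic factor in the number of effects and an arbitrary fixed factor $c>1$ in their size. Second, we give one test that attains this boundary. It maximizes over sums of marginal scores, uses no data splitting, and has finite-sample level $\alpha$. Third, we express the boundary through the correlations of the predictors. We deduce that, when the signal explains a vanishing fraction of the variance, no correlation pattern makes rare and weak effects harder to detect than in the orthogonal case.

The difficulty is that, beyond the level $\sqrt N$, the effects move the marginal statistics mainly by inflating the apparent noise. This movement is far larger than the evidence one is looking for, and the correction that removes it destroys the convexity of the likelihood ratio. We use instead that the corrected statistic still has a nonnegative fourth derivative in every direction.

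Section 2 introduces the test and states the main results. Section 3 studies the role of the design, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. A Marginal Conditional Test

### 2.1. Test statistic

Identify the orthogonal complement of the columns of $\mathbf X_0$ with $\mathbb R^N$. Let $y$ be the projection of $\mathbf Y$ onto it. Let $x_1,\dots,x_p$ be the projections of the columns of $\mathbf X_1$, scaled to unit length; columns with zero projection are discarded. Then
$$y/\sigma=Z+\mu,\qquad Z\sim N(0,I_N),\qquad \mu=\sum_{j=1}^p\theta_jx_j,$$
where $\theta_j$ is the standardized $j$th coefficient. All tests considered are functions of $y$, possibly randomized, and must have level $\alpha$ for every $\sigma$.

Draw $R\sim\chi_N$ independently and put $y^\circ=Ry/|y|$. Under $H_0$, $y^\circ\sim N(0,I_N)$ for every $\sigma$. The numbers $x_j^{\rm T}y^\circ$ are standardized versions of the conditional screening statistics of Barut, Fan and Verhasselt (2016). Let $\ell=\log(pN)$ and $d=\lceil\ell^2\rceil$, and define
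$$\mathcal F=\Big\{z\mapsto\sum_{j=1}^ph(x_j^{\rm T}z)+\gamma|z|^2:\ h\text{ a polynomial of degree at most }d,\ \gamma\in\mathbb R\Big\}.$$
The test statistic is $\Xi(y^\circ)$, where
$$\Xi(z)=\sup_{f\in\mathcal F,\ f\ne0}\frac{|f(z)|}{E|f(Z)|}\tag{2.1}$$
if $\max_j(x_j^{\rm T}z)^2\le d$, and $\Xi(z)=\infty$ otherwise.

The *marginal conditional test* (MCT) rejects $H_0$ when $\Xi(y^\circ)$ exceeds the $1-\alpha$ quantile of $\Xi(Z)$. This quantile depends only on the design, so the size is at most $\alpha$ in every finite sample. The maximization over $h$ takes the place of the choice of a threshold. The denominator in (2.1) accounts for spurious correlation.

### 2.2. Detection boundary

Under the alternative $H(\pi,\nu)$, each predictor independently receives a Poisson$(\pi)$ number of effects. Their sizes are independent with distribution $\nu$, and $\theta_j$ is their sum. This model is within total variation distance $p\pi^2$ of the usual one, in which the $\theta_j$ are independent with law $(1-\pi)\delta_0+\pi\nu$. Power is averaged over the effects. We do not assume that $\nu$ is symmetric. We use the following condition.

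(C1) $\nu$ is supported on $[-\theta,\theta]$, where $1\le\theta^2\le A\ell$.

Equivalently, $\mu$ is the sum of the points of a Poisson process $\Pi$ on $\mathbb R^N$ with intensity $\Lambda=\pi\sum_j\int\delta_{sx_j}\,\nu(ds)$. Define
$$M_k=\int a^{\otimes k}\Lambda(da),\qquad \kappa=\frac{\operatorname{tr}M_2}{N},\qquad e_a(z)=e^{\langle a,z\rangle-|a|^2/2},$$
so that $E|\mu|^2=|M_1|^2+\kappa N$. Our index of detectability is
$$u=E|S(Z)|,\qquad S(z)=\int\{e_a(z)-1\}\Lambda(da)-\frac\kappa2(|z|^2-N).\tag{2.2}$$
The integral is a centered sum of single-predictor Bayes factors, of the kind used in genetics by Servin and Stephens (2007). The second term removes the score for the variance. Note that $u$ is proportional to $\pi$.

**Theorem 1.** *For every design and every $(\pi,\nu)$ with $\kappa<\infty$, the total variation distance between the law of $Z+\mu$ and $N(0,(1+\kappa)I_N)$ is at most $u/2$. Hence every level-$\alpha$ test has power at most $\alpha+u/2$ against $H(\pi,\nu)$.*

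This is a first-order bound, which treats the effects one at a time. Our main result is that it identifies the boundary.

**Theorem 2.** *Fix $A\ge1$, $c>1$ and $\alpha,\delta\in(0,1)$. There is a constant $C=C(A,c,\alpha,\delta)$ with the following property. For any design, assume* (C1) *and*
$$N\ge C,\qquad E|\mu|^2\le N/C,\qquad u\ge\big(\ell\,e^{\kappa\theta^2}\big)^C.\tag{2.3}$$
*Then the MCT rejects with probability at least $1-\delta$ when $y/\sigma=Z+c\mu$.*

**Corollary 1.** *Assume* (C1)*, and suppose that some level-$\alpha$ test has power at least $2\alpha$ against $H(\pi_0,\nu)$. There is $C'=C'(A,c,\alpha,\delta)$ such that the following holds for $N\ge C'$. If $\pi\ge\ell^{C'}\pi_0$, and $E|\mu|^2\le N/\ell$ under $H(\pi,\nu)$, then the MCT has power at least $1-\delta$ against $H(\pi,\nu)$ with the effects multiplied by $c$.*

The competing test may know $\pi_0$ and $\nu$, and may search over all submodels.

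**Remark 1.** If $p$ is polynomial in $N$ and $E|\mu|^2=o(N)$, the lower bound on $u$ in (2.3) is $N^{o(1)}$. The theorems then give the exact boundary on the usual scale of exponents, whenever the signal explains a vanishing fraction of the variance.

## 3. The Role of the Design

### 3.1. A formula for the index

Put $K_k=M_k$ for $k\ne2$, and $K_2=M_2-\kappa I_N$. Tensors carry the Hilbert–Schmidt norm. Let $\rho_{jk}=x_j^{\rm T}x_k$ be the partial correlations given $\mathbf X_0$, and let $m_k$ be the moments of $\nu$. Then
$$\|K_1\|^2=\pi^2m_1^2\sum_{j,k}\rho_{jk},\qquad \|K_2\|^2=\pi^2m_2^2\Big(\sum_{j,k}\rho_{jk}^2-\frac{p^2}N\Big),\qquad \|K_3\|^2=\pi^2m_3^2\sum_{j,k}\rho_{jk}^3.$$
With $\psi(t)=\pi\int s^4e^{st-s^2/2}\nu(ds)$, define
$$G(z)=\|\nabla^4S(z)\|=\Big\{\sum_{j,k}\rho_{jk}^4\,\psi(x_j^{\rm T}z)\,\psi(x_k^{\rm T}z)\Big\}^{1/2}.$$

**Theorem 3.** *Let $\nu$ have bounded support, and put $u^*=\|K_1\|+\|K_2\|+\|K_3\|+EG(Z)$. Then $u\le16u^*$. If* (C1) *holds and $\kappa\le1$, then also $u^*\le C_A\ell^{12}(u+N^{-1})$.*

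The term $\|K_2\|$ is the signal-to-noise ratio of a quadratic test. It is the fixed-design counterpart of the ratio in Theorem 2 of Guo et al. (2022). The term $EG(Z)$ measures what emphasis on large marginal statistics can add. Ignorance of $\sigma$ enters the formula only through the subtraction of $p^2/N$.

### 3.2. Rare and weak effects

Let $\pi=p^{-\vartheta}$ with $1/2<\vartheta<1$, and let all effects have absolute value $\theta=\sqrt{2r\log p}$. The Ingster–Donoho–Jin region is $\vartheta<b(r)$, where
$$b(r)=\begin{cases}r+1/2,&r\le1/4,\\ 2\sqrt r-r,&1/4<r<1,\\ 1,&r\ge1.\end{cases}$$

**Corollary 2.** *Fix $\vartheta$ and $r>0$, and let $p\to\infty$.*

(i) *Suppose that $\vartheta<b(r)$, $E|\mu|^2=o(N)$ and $\log N=O(\log p)$. Then the power of the MCT tends to one for every sequence of designs and every distribution of the signs.*

(ii) *Suppose that $\vartheta>b(r)$, the signs are symmetric, $\max_{j\ne k}|\rho_{jk}|\to0$, and, for some $c_0>0$,*
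$$\pi^2\Big(\sum_{j,k}\rho_{jk}^2-\frac{p^2}N+\sum_{j\ne k}\rho_{jk}^4\Big)\le p^{-c_0}.\tag{3.1}$$
*Then every level-$\alpha$ test has power at most $\alpha+o(1)$.*

For symmetric signs, $E|\mu|^2=o(N)$ means $p^{1-\vartheta}\log p=o(N)$.

**Remark 2.** If $\mathbf X_1$ has independent standard normal entries, the bracket in (3.1) is nonnegative with mean at most $p+3p^2/N^2$. So (ii) applies with probability tending to one when $p^{1-\vartheta}$ is polynomially smaller than $N$. This agrees with Ingster, Tsybakov and Verzelen (2010). Part (i) shows that their design is least favorable among all designs.

## 4. Discussion

For randomly placed effects that explain a small part of the variance, sums of marginal scores reach the detection boundary in every design, although $\sigma$ is unknown.

The results have limits. They require Gaussian errors, and they do not cover coefficients chosen to cancel, as in Example 3 of Guo et al. (2022). We prove optimality for the statistic (2.1), not for hard thresholding itself, and we have not studied its numerical computation. The constant in (2.3) is not explicit, and Theorem 2 is informative only when $\log p$ is at most a small power of $N$. When the signal explains a fixed fraction of the variance, there is evidence of a computational gap even for Gaussian designs (Bandeira et al. (2022)). We do not expect marginal tests to be optimal there.

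## Appendix

### A. Technical Proofs

Write $M=M_2$ and $\|f\|_r=\{E|f(Z)|^r\}^{1/r}$. Let $Z',Z''$ be independent copies of $Z$. Put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z''$ and $P_\rho f(Z)=E\{f(Z_\rho)\mid Z\}$. Let $\mathrm{He}_k$ denote the Hermite tensors, so that
$$S=\sum_{k\ge1}\langle K_k,\mathrm{He}_k\rangle/k!,\qquad E\nabla^kS(Z)=K_k.$$
We use four standard facts.

**(F1)** The Maurey–Pisier inequality (Pisier (1986)) gives $E\|f-Ef\|\le2E\|\nabla f\|$ for smooth Hilbert-valued functions of $Z$. By iteration,
$$\|f\|_1\le16\Big(\sum_{k=0}^3\|E\nabla^kf\|+E\|\nabla^4f\|\Big).$$

**(F2)** A polynomial of degree $k$ satisfies $\|f\|_r\le(r-1)^{k/2}\|f\|_2$ for $r\ge2$, and hence $\|f\|_2\le3^k\|f\|_1$ (Janson (1997), Chapter 5). For $0<\rho<1$, the reverse inequality of Borell (1982) gives
$$P(Z\in B,\ Z_\rho\in B')\ge\{P(Z\in B)P(Z\in B')\}^{1/(1-\rho)}.$$

**(F3)** A standard normal vector $Z'$ and an independent Poisson process $\Pi_t$ of intensity $t\Lambda$ define multiple integrals $I_n$ over $\mathcal H=\mathbb R^N\oplus L^2(t\Lambda)$ (Janson (1997); Last and Penrose (2017), Chapters 12 and 18). Different orders are orthogonal, and $EI_n(f)^2\le n!\|f\|^2$. For $h=(h',h'')$ with $h''$ bounded,
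$$\mathcal E(h):=e_{h'}(Z')\,e^{-t\int h''d\Lambda}\prod_{a\in\Pi_t}\{1+h''(a)\}=\sum_{n\ge0}\frac{I_n(h^{\otimes n})}{n!}.$$
Moreover, $E\mathcal E(h)^2=e^{\|h\|^2}$ and $I_1(h)^2=I_2(h^{\otimes2})+I_1((0,h''^2))+\|h\|^2$.

**(F4)** Let $X$ be a normal variable plus an independent compound Poisson variable with jumps bounded by $j_0$. The Berry–Esseen theorem gives $P(|X|\le x)\le C(x+j_0)/\sqrt{\operatorname{Var}X}$.

We also use $\|M_k\|^2=\iint\langle a,b\rangle^k\Lambda(da)\Lambda(db)$. Finally, for Hilbert-valued $f_b$ and $k$-tensors $B$, the Cauchy–Schwarz inequality gives
$$\Big\|\int b\otimes f_b\,d\Lambda\Big\|^2\le\|M\|_{\rm op}\int\|f_b\|^2d\Lambda,\qquad \int\langle B,b^{\otimes k}\rangle^2d\Lambda\le\theta^{2k-2}\|M\|_{\rm op}\|B\|^2.\tag{A.1}$$

**Lemma 1.** *For $0\le t\le\tau\le1$, let $\mu_t$ be the sum of the points of $\Pi_t$, and let $W=\mu_t+\sqrt{\kappa(\tau-t)}\,Z'$ be independent of $Z$. For bounded measurable $\phi$ and $0<t<\tau$,*
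$$\frac d{dt}E\phi(Z+W)=E\{S(Z)\phi(Z+W)\}.$$

**Proof of Lemma 1.** The function $\bar\phi(x)=E\phi(Z+x)$ is smooth with bounded derivatives. Therefore the derivative equals
$$E\Big[\int\{\bar\phi(W+a)-\bar\phi(W)\}\Lambda(da)-\frac\kappa2\Delta\bar\phi(W)\Big].$$
Now use $\bar\phi(x+a)=E\{e_a(Z)\phi(Z+x)\}$ and $\Delta\bar\phi(x)=E\{(|Z|^2-N)\phi(Z+x)\}$. ∎

**Proof of Theorem 1.** Take $\tau=1$ and $0\le\phi\le1$ in Lemma 1. Since $ES(Z)=0$, the derivative is at most $u/2$ in absolute value. Integrate over $t$. The law $N(0,\sigma^2(1+\kappa)I_N)$ belongs to $H_0$. ∎

**Lemma 2.** *If* (C1) *holds and $\kappa\le1$, then $E\|\nabla^kS(Z)\|\le C_A\ell^{12}(u+N^{-1})$ for $k\le4$.*

**Proof of Lemma 2.** We may assume that $\ell$ is large, by enlarging $C_A$. We first treat a polynomial $F$ of degree at most $d$, using an extrapolation device as in Eskenazis and Ivanisvili (2020).

For $|\phi|\le1$, the map $\rho\mapsto E(\phi P_\rho F)$ is a polynomial of degree at most $d$, bounded by $\|F\|_1$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, it is bounded by $3\|F\|_1$ at $x=1+d^{-2}$. Thus $F=P_\rho h$ with $\rho=1/x$, where $h$ has degree at most $d$ and $\|h\|_1\le3\|F\|_1$. Integration by parts gives
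$$\nabla^kF(z)=(x^2-1)^{-k/2}E\{h(\rho z+\sqrt{1-\rho^2}Z')\,\mathrm{He}_k(Z')\}.$$
Pair this with a unit tensor, and apply Hölder's inequality with exponents $d/(d-1)$ and $d$. By (F2),
$$E\|\nabla^kF\|\le Cd^{3k/2}\|h\|_{d/(d-1)}\le Cd^{3k/2}\|h\|_1^{1-2/d}\|h\|_2^{2/d}\le C'd^{6}\|F\|_1.$$

Apply this to the Hermite truncation of $S$ at degree $d$. Since $\|M_j\|\le\theta^{j-2}N$, the $k$th derivative of the remainder has squared $L^2$ norm
$$\sum_{j>d}\frac{\|M_j\|^2}{(j-k)!}\le C_AN^{-2},\qquad 0\le k\le4.\tag{A.2}$$
The lemma follows. ∎

**Proof of Theorem 3.** The first bound is (F1). The second follows from Lemma 2 and $K_k=E\nabla^kS(Z)$. ∎

**Conventions for Theorem 2.** If Theorem 2 were false, there would be a sequence of problems with power below $1-\delta$ along which
$$N\to\infty,\qquad E|\mu|^2=o(N),\qquad \frac{\log u}{\log\ell+\kappa\theta^2}\to\infty.\tag{A.3}$$
We fix such a sequence and show that the power tends to one along a subsequence.

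Write $a\lesssim b$ if $a\le u^{o(1)}b$, uniformly in all auxiliary variables. Call an event *rare* if its probability is at most $u^{-c_1}$ for some fixed $c_1>0$. With $\zeta=1+\sqrt\kappa\,\theta$, every fixed power of $\theta$, $d$ and $e^{\zeta^2}$ is $\lesssim1$. Since $E|e_a(Z)-1-\langle a,Z\rangle|\le|a|^2$, we also have $u\le|M_1|+2\kappa N\le N$ eventually.

Put $Y=Z+c\mu$ and $v=1+c^2\kappa$. In the proofs of the next two lemmas, $u$ serves only as a scale. Multiplication by $c$ changes $K_k$, $\kappa$ and $\theta$ by constant factors, so there we take $c=1$.

**Lemma 3.** *Suppose that $\|K_1\|+\|K_2\|\lesssim1$. If $\{Y/\sqrt v\in B\}$ is rare, then $P(y^\circ\in B)\to0$.*

**Proof of Lemma 3.** The compound Poisson moment formulas and $\|M\|^2=\kappa^2N+\|K_2\|^2$ give
$$E(|\mu|^2-\kappa N)^2\le C(|M_1|^4+\|M\|^2+\kappa N\theta^2)\le C'N\zeta^2.$$
Hence $\langle\mu,Y\rangle-\kappa N$ and $|Y|^2-vN$ are both $O_P(\zeta\sqrt N)$. It follows that
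$$D:=\sqrt v\,\langle\mu,Y\rangle/|Y|-\kappa\sqrt N=O_P(\zeta).$$

Given $\mu$ and $Y/|Y|$, the radius $r=|Y|/\sqrt v$ has a density relative to the $\chi_N$ law. This density is proportional to $\exp(Dx-\kappa x^2/2)$, where $x=r-\sqrt N$. By Gaussian concentration, the normalizing constant is at most $\exp(|D|+D^2/2)$.

The likelihood ratio of $(\mu,y^\circ)$ relative to $(\mu,Y/\sqrt v)$ is therefore at most $\exp(\kappa x^2/2+|Dx|+|D|+D^2/2)$. Under the first law, $x=O_P(1)$, so this ratio is $\exp\{O_P(\zeta^2)\}=u^{o_P(1)}$. Thus $P(y^\circ\in B)\le o(1)+u^{c_1/2}u^{-c_1}\to0$. ∎

**Lemma 4.** *Suppose that, for some $k\le4$ and $c_1>0$, we have $\|K_k\|\ge u^{c_1}$ and $\|K_i\|\lesssim1$ for $i<k$. Then $P\{\Xi(y^\circ)\ge u^{c_1/5}\}\to1$.*

**Proof of Lemma 4.** Let $F=\|K_k\|$ and $f=\langle K_k,\mathrm{He}_k\rangle$. Then $f\in\mathcal F$ and $\|f\|_1\le\sqrt{k!}\,F$. For $k\le2$, $f$ is homogeneous, because $\operatorname{tr}K_2=0$. Since $R/|Y|\to1$ in probability, it suffices in these two cases to bound $f(Y)$.

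For $k=1$, $f(Y)/F$ has mean $F$. If its variance is at most $F$, use Chebyshev's inequality; otherwise use (F4). In either case $|f(Y)|\ge F^{5/4}$ with probability tending to one.

For $k\ge2$, apply (F3) to $(Z,\Pi)$ to obtain
$$e^{\langle b,Y\rangle-v|b|^2/2}=\exp\Big(\sum_{j\ge1}\frac{\langle K_j,b^{\otimes j}\rangle}{j!}\Big)\,\mathcal E\Big(\sum_{j\ge1}\frac{L_jb^{\otimes j}}{j!}\Big).$$
Here $L_1b=(b,\langle\cdot,b\rangle)$, and $L_jB=(0,a\mapsto\langle B,a^{\otimes j}\rangle)$ for $j\ge2$. By (A.1), $\|L_j\|_{\rm op}^2\le1+\theta^{2j-2}\|M\|_{\rm op}$.

Equate the terms of degree $k$ in $b$, and replace $b^{\otimes k}$ by $K_k$, using linearity. This writes $v^{k/2}f(Y/\sqrt v)$ as $F^2$ plus a bounded number of multiple integrals, possibly of order zero. Each kernel is the image of $K_k$ under a tensor product, of total order $k$, of maps $L_j$ and functionals $K_i$ with $i<k$.

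For $k=3,4$, we have $\|M\|_{\rm op}\le\kappa+\|K_2\|\lesssim1$. The integrals then have $L^2$ norm $\lesssim F$, and Chebyshev's inequality and Lemma 3 finish the proof. For $k=2$, their norm is $\lesssim F(1+\|M\|_{\rm op})$, which suffices if $\|M\|_{\rm op}\le F^{0.9}$.

It remains to treat $k=2$ with $\lambda=\|M\|_{\rm op}>F^{0.9}$. Write $Y$ as a sum of two independent identically distributed vectors, and duplicate each. Two applications of the Cauchy–Schwarz inequality, as in the decoupling of Costello, Tao and Vu (2006), give
$$P\{|f(Y)|\le x\}^4\le P(|D_1^{\rm T}K_2D_2|\le2x).$$
Here $D_1,D_2$ are the two independent differences. Each is centered, with covariance $I+M$ and jumps bounded by $\theta$.

Let $e$ be a leading unit eigenvector of $M$. By (F4), $\langle e,D_2\rangle^2\ge\lambda^{0.9}$ with probability tending to one. The conditional variance of $D_1^{\rm T}K_2D_2$ given $D_2$ is then at least $\lambda(\lambda-\kappa)^2\lambda^{0.9}\ge F^{3.5}/4$. Its jumps are at most $\theta|K_2D_2|=O_P(\theta F^{3/2})$. Another use of (F4) gives $P\{|f(Y)|\le F^{3/2}\}\to0$. ∎

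**The remaining case.** From now on assume that
$$\|K_k\|\lesssim1\quad(k\le4),\qquad\text{so that also}\quad\|M\|_{\rm op}\lesssim1.\tag{A.4}$$
Write $\xi=\langle a,b\rangle$ and $\tilde\xi=\xi1\{|\xi|\le1\}$. Call $a$ and $b$ *adjacent* if $|\xi|>1$. Let $\mathcal A(\Pi_t)$ be the set of $b$ adjacent to some point of $\Pi_t$. Define
$$U(b)=\int(e^{\tilde\xi}-1)\Lambda(da)-\frac\kappa2|b|^2,\qquad Q(b)=\int\xi^4\Lambda(da),$$
$$\omega(b)=|U(b)|+|U(-b)|+Q(b)^{1/2}+|(M^{1/2}-\kappa^{1/2}I)b|.$$
Taylor expansion gives
$$\Big|U(b)-\sum_{k=1}^3\langle K_k,b^{\otimes k}\rangle/k!\Big|\le2Q(b).$$
Moreover, $\int Q\,d\Lambda=\|K_4\|^2$, and $Q(b)\le\theta^6\|M\|_{\rm op}$ for $|b|\le\theta$. If $\lambda_i$ are the eigenvalues of $M$, the square of the last term of $\omega$ integrates to
$$\sum_i\lambda_i(\sqrt{\lambda_i}-\sqrt\kappa)^2\le\|K_2\|^2.$$
Using (A.1) and $\langle K_k,M_k\rangle=\|K_k\|^2$, we obtain
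$$\int\omega^2d\Lambda\lesssim1,\qquad\Big|\int U\,d\Lambda\Big|\lesssim1.\tag{A.5}$$

Let $\eta=1/20$ and $\Gamma=\{b:\omega(b)\le u^{-\eta}\}$. Then $\Lambda(\Gamma^c)\lesssim u^{2\eta}$. Put
$$T_\tau(z)=\int_\Gamma e^{\langle b,z\rangle-(1+\kappa\tau)|b|^2/2}\Lambda(db)-\Lambda(\mathbb R^N)-\frac\kappa2\{|z|^2-(1+\kappa\tau)N\}.$$
The next lemma is the central estimate. Up to a controlled error, the signal changes the corrected statistic only through adjacent pairs, and only upward.

**Lemma 5.** *Assume* (A.4)*. Let $W$ be as in Lemma 1, and put $g_b=e^{\langle b,W\rangle-\kappa\tau|b|^2/2}$. Then*
$$T_\tau(Z+W)=S(Z)+H+\mathcal R,\qquad H=\int_{\Gamma\cap\mathcal A(\Pi_t)}e_b(Z)g_b\,\Lambda(db)\ge0,$$
*where $E|\mathcal R|\lesssim u^{2\eta}+\sqrt\tau\,u$.*

**Proof of Lemma 5.** *Step 1: removing adjacent points.* For $b\in\Gamma$, let $\tilde g_b$ be $g_b$ computed without the points of $\Pi_t$ adjacent to $b$. Put $\tilde g_b=0$ for $b\notin\Gamma$. By (F3),
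$$\tilde g_b=1_\Gamma(b)\,e^{tU(b)}\mathcal E(h_b),\qquad h_b=\big(\sqrt{\kappa(\tau-t)}\,b,\ e^{\tilde\xi}-1\big).$$
Direct substitution gives $\mathcal R=V(Z)-\int_{\mathcal A(\Pi_t)}e_b(Z)\tilde g_b\,d\Lambda$, where
$$V(z)=\int e_b(z)(\tilde g_b-1)\,d\Lambda-\kappa\langle z,W\rangle-\frac\kappa2(|W|^2-\kappa\tau N).$$
The event $b\in\mathcal A(\Pi_t)$ has probability at most $Q(b)$ and is independent of $\tilde g_b$. Hence the integral over $\mathcal A(\Pi_t)$ has mean at most $e\|K_4\|^2\lesssim1$. By (F1), it remains to bound $\nabla^4V$ and the tensors $V_k=E_Z\nabla^kV(Z)$ for $k\le3$.

*Step 2: comparison with isotropic noise.* Define $L:\mathbb R^N\to\mathcal H$ by $Lb=(\sqrt{\kappa(\tau-t)}\,b,\langle\cdot,b\rangle)$. Then $L=J\Sigma^{1/2}$, where $J$ is an isometry and $\Sigma=\kappa(\tau-t)I+tM$. Put $\hat h_b=\sqrt{\kappa\tau}\,Jb$.

We have $|e^{\tilde\xi}-1-\xi|\le\xi^2$, and the $i$th eigenvalue of $\Sigma$ lies between $\tau\kappa$ and $\tau\lambda_i$. Consequently
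$$\|h_b-\hat h_b\|\le\sqrt\tau\,\omega(b)\ \text{ for all }b,\qquad \|h_b\|\le\sqrt\tau\,\zeta\ \text{ on }\Gamma.$$
By (A.1), (A.5) and the Cauchy–Schwarz inequality,
$$\Big\|\int k_b\otimes f_b\,d\Lambda\Big\|^2\lesssim\int\|f_b\|^2d\Lambda\quad\text{when $k_b$ is }b,\ \hat h_b\text{ or }h_b.\tag{A.6}$$

Let $f_b^{(n)}=1_\Gamma e^{tU(b)}h_b^{\otimes n}-\hat h_b^{\otimes n}$ for $n\ge0$. Its norm is at most $(n+2)\omega(b)\zeta^n$ on $\Gamma$, and at most $\zeta^n$ off $\Gamma$. Therefore
$$\sum_{n\ge0}\frac1{n!}\int\|f_b^{(n)}\|^2d\Lambda\lesssim u^{2\eta}.\tag{A.7}$$
Also, $\|M_j\|^2\le\theta^{2(j-4)}\|K_4\|^2$ for $j\ge4$. For $k\le3$ this gives
$$\sum_{n:\,k+n\ge3}\frac1{n!}\Big\|\int b^{\otimes k}\otimes\hat h_b^{\otimes n}d\Lambda\Big\|^2\le\sum_{n:\,k+n\ge3}\frac{\kappa^n\|M_{k+n}\|^2}{n!}\lesssim1.\tag{A.8}$$

*Step 3: the fourth derivative.* On $\Gamma$,
$$E(\tilde g_b-1)^2=e^{2tU(b)}(e^{\|h_b\|^2}-1)+(e^{tU(b)}-1)^2\lesssim\tau.$$
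The kernel $\langle b,b'\rangle^4$ is nonnegative. Expanding the square therefore gives, for every $z$,
$$E\Big\|\int_\Gamma(\tilde g_b-1)e_b(z)b^{\otimes4}d\Lambda\Big\|^2\lesssim\tau\,G(z)^2.$$
The set $\Gamma^c$ contributes at most $\theta^4\Lambda(\Gamma^c)$ to $E\|\nabla^4V(Z)\|$. By Lemma 2, $E\|\nabla^4V(Z)\|\lesssim\sqrt\tau\,u+u^{2\eta}$.

*Step 4: $V_1,V_2,V_3$.* These tensors equal $\int b^{\otimes k}(\tilde g_b-1)\,d\Lambda$, with $\kappa W$ subtracted when $k=1$. Expand $\tilde g_b$ by (F3). By (A.6) and (A.7), the terms containing $f_b^{(n)}$ have total $L^2$ norm $\lesssim u^\eta$.

Bound (A.8) covers all other terms except $k=n=1$. Together with $-\kappa W$, that term equals
$$M\hat W-\kappa W=K_2\hat W+\kappa(\hat W-W),$$
where $\hat W$ is defined by $\langle b,\hat W\rangle=I_1(\hat h_b)$. We have $E|K_2\hat W|^2\le\|K_2\|^2$ and
$$\kappa^2E|\hat W-W|^2\le|M_1|^2+\kappa^2\sum_i(\sqrt{\lambda_i}-\sqrt\kappa)^2\le|M_1|^2+\|K_2\|^2.$$
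Thus $E\|V_k\|\lesssim u^\eta$.

*Step 5: $V_0$.* Here $V_0=\int(\tilde g_b-1)\,d\Lambda-\kappa(|W|^2-\kappa\tau N)/2$. The product formula in (F3) gives
$$|W|^2-\kappa\tau N=I_2(J^{\otimes2}\Sigma)+I_1((0,|\cdot|^2))+2t\langle M_1,W-tM_1\rangle+t^2|M_1|^2.$$
The last two terms are $\lesssim1$ in $L^2$. We treat the rest of $V_0$ order by order.

The order-zero term is $\int f_b^{(0)}d\Lambda$. It differs from $t\int U\,d\Lambda$ by at most $\int U^2d\Lambda+\int_{\Gamma^c}(1+|U|)\,d\Lambda$. By (A.5), it is $\lesssim u^{2\eta}$ in absolute value.

Since $\tilde\xi$ is symmetric in $a$ and $b$, the order-one kernel is
$$\int f_b^{(0)}h_b\,d\Lambda+\big(\sqrt{\kappa(\tau-t)}\,M_1,\ U\big).$$
Its norm is $\lesssim u^\eta$ by (A.5)–(A.7).

For $n\ge2$, write
$$f_b^{(n)}=\hat h_b\otimes f_b^{(n-1)}+1_\Gamma e^{tU(b)}(h_b-\hat h_b)\otimes h_b^{\otimes(n-1)}.$$
Each term contains a factor $\hat h_b$ or $h_b$. So (A.5)–(A.7) give $\sum_{n\ge2}\|\int f_b^{(n)}d\Lambda\|^2/n!\lesssim u^{2\eta}$. The remaining kernels with $n\ge3$ are covered by (A.8). The remaining order-two kernel is
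$$\frac\kappa2J^{\otimes2}(\tau M-\Sigma)=\frac\kappa2(\tau-t)J^{\otimes2}K_2,$$
whose norm is $\lesssim1$. Hence $E|V_0|\lesssim u^{2\eta}$, and the lemma follows. ∎

We now show that a small fraction of the effects already produces a large adjacent contribution. For $0<\rho\le1$, define
$$D_\rho(z,\Pi_t)=\int_{\Gamma\cap\mathcal A(\Pi_t)}e_{\rho b}(z)\,e^{\langle b,\mu_t\rangle}\Lambda(db).$$
As a function of $z$, $D_\rho=P_\rho D_1$.

**Lemma 6.** *Assume* (A.4)*, and fix $\rho\in(0,1)$. There are $t\le u^{-1/2}$ and a set $\mathcal P$ of point configurations with $P(\Pi_t\in\mathcal P)\gtrsim1$ such that, uniformly over $\varpi\in\mathcal P$,*
$$P\{D_\rho(Z,\varpi)<u^{1-2\eta}\}\lesssim u^{-\eta(1-\rho)}.$$

**Proof of Lemma 6.** We first bound the negative part $S_-$. The bound is a fourth-order analogue of the lower-deviation inequality for convex functions of Paouris and Valettas (2018).

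By Lemma 2, there are $\bar u\lesssim u$ and a set $B_0$ of Gaussian measure at least $1/2$ on which $\sum_{k=0}^3\|\nabla^kS\|\le\bar u$. Every fourth directional derivative of $S$ is nonnegative. Taylor expansion around points of $B_0$ therefore gives
$$S_-(z)\le\bar u\{1+\operatorname{dist}(z,B_0)\}^3.$$
By Gaussian concentration, $ES_-(Z)^2\lesssim u^2$.

Take $\tau=u^{-1/2}$ and $\phi=1\{T_\tau<0\}$ in Lemma 1. Since $0\le\phi\le1$, some $t\in(0,\tau)$ satisfies $E\{S(Z)\phi(Z+W)\}\ge-1/\tau$. Because $H\ge0$, Lemma 5 gives the pointwise bounds
$$S_+\phi\le|\mathcal R|,\qquad S_-\phi\ge S_-1\{H<S_-/2\}-2|\mathcal R|.$$
Consequently
$$E[S_-1\{H<S_-/2\}]\le\tau^{-1}+3E|\mathcal R|=o(u).$$
Now $ES_-=u/2$, and the event $S_-\le u/8$ contributes at most $u/8$ to this mean. Hence $E[S_-1\{H\ge u/16\}]\ge u/4$ eventually. The Cauchy–Schwarz inequality yields $P(H\ge u/16)\gtrsim1$.

Since $E(H\mid Z,\Pi_t)\le D_1(Z,\Pi_t)$, Markov's inequality gives
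$$p_0:=P\{D_1(Z,\Pi_t)\ge u^{1-\eta}\}\ge P(H\ge u/16)-16u^{-\eta}\gtrsim1.$$
Let $\mathcal P$ consist of those $\varpi$ for which $B'=\{z:D_1(z,\varpi)\ge u^{1-\eta}\}$ has Gaussian measure at least $p_0/2$. Then $P(\Pi_t\in\mathcal P)\ge p_0/2$.

For such $\varpi$, put $B=\{P_\rho1_{B'}<u^{-\eta}\}$. By (F2), $P(Z\in B)\le2u^{-\eta(1-\rho)}/p_0$. Outside $B$, we have $D_\rho=P_\rho D_1\ge u^{1-2\eta}$. ∎

**Proof of Theorem 2.** *Step 1: the critical value.* The space $\mathcal F$ has dimension at most $d+2$. By Auerbach's lemma, it has a basis $(f_i)$ with $\|f_i\|_1=1$ in which every coefficient of any $f$ is at most $\|f\|_1$ in absolute value. So the supremum in (2.1) is at most $\sum_i|f_i(z)|$, and its null mean is at most $d+2$. Also, $P\{\max_j(x_j^{\rm T}Z)^2>d\}\le2pe^{-d/2}\to0$. The critical value is therefore eventually at most $2(d+2)/\alpha\lesssim1$.

After passing to a subsequence, either Lemma 4 applies and the power tends to one, or (A.4) holds. Assume the latter.

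*Step 2: a marginal score.* Let $\rho=1/c$ and $\lambda^2=\rho^2+\kappa$. Let $\bar T\ge T_1$ be defined as $T_1$, with $\Gamma$ replaced by $\mathbb R^N$. Put
$$f(z)=E\bar T(\lambda z+\sqrt{1-\rho^2}Z'')=\int\{e_{\lambda b}(z)-1\}\,d\Lambda-\frac{\kappa\lambda^2}2(|z|^2-N).$$
Jensen's inequality and Lemma 5, with $t=0$ and $\tau=1$, give
$$\|f\|_1\le u+E|\mathcal R|+\Lambda(\Gamma^c)\lesssim u.$$
Under the alternative, $\lambda Y/\sqrt v=\rho Z+\mu$. Apply Lemma 5 with $t=\tau=1$ and with $Z_\rho$ in place of $Z$, and average over $Z''$. This gives
$$f(Y/\sqrt v)\ge\mathcal R'+\int_{\Gamma\cap\mathcal A(\Pi)}e_{\rho b}(Z)\,e^{\langle b,\mu\rangle-\kappa|b|^2/2}\,d\Lambda,\qquad E|\mathcal R'|\lesssim u.\tag{A.9}$$

*Step 3: adding up blocks of effects.* Take $t$ and $\mathcal P$ from Lemma 6. Split $\Pi$ into $m=\lfloor\sqrt u\rfloor$ independent blocks $\Pi^{(i)}$ of intensity $t\Lambda$, with sums $\mu^{(i)}$, and an independent remainder.

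Call $b\in\Gamma$ *undisturbed for block $i$* if no point of $\Pi$ outside that block is adjacent to $b$, and
$$e^{\langle b,\mu-\mu^{(i)}\rangle-\kappa|b|^2/2}\ge u^{-\eta}.$$
The first requirement fails with probability at most $Q(b)\le u^{-2\eta}$. For the second, sum $\tilde\xi$ over the points outside the block and note that
$$E\exp\Big(-\sum\tilde\xi+\frac\kappa2|b|^2\Big)\le\exp\{|U(-b)|+\kappa\theta^2\}\lesssim1.$$
So each $b\in\Gamma$ is disturbed with probability $\lesssim u^{-\eta}$, independently of $(Z,\Pi^{(i)})$. By Markov's inequality, disturbed points carry more than half of the integral $D_\rho(Z,\Pi^{(i)})$ with probability $\lesssim u^{-\eta}$.

Say that a block in $\mathcal P$ *fails* if this happens or if $D_\rho(Z,\Pi^{(i)})<u^{1-2\eta}$. By Lemma 6, the expected number of failures is $\lesssim mu^{-\eta(1-\rho)}$. The number of blocks in $\mathcal P$ is binomial with mean $\gtrsim m$. Thus, outside a rare event, $\gtrsim m$ blocks belong to $\mathcal P$ and do not fail.

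The sets of $b$ that are adjacent to block $i$ and undisturbed for it are disjoint for different $i$. Each successful block therefore contributes at least $u^{1-3\eta}/2$ to the integral in (A.9). That integral is $\gtrsim u^{3/2-3\eta}=u^{1.35}$ outside a rare event. It follows that $\{f(Y/\sqrt v)<u^{1.3}\}$ is rare. By Lemma 3, $P\{f(y^\circ)\ge u^{1.3}\}\to1$.

*Step 4: truncation.* The Hermite truncation $f_d$ of $f$ at degree $d$ belongs to $\mathcal F$. As in (A.2), $\|f-f_d\|_1\to0$. Cauchy's estimate gives
$$|\mathrm{He}_k(x)|/k!\le(4\theta)^{-k}e^{4\theta|x|+8\theta^2}.$$
Since $\lambda^2\le2$, on the set $\max_j(x_j^{\rm T}z)^2\le d$ we obtain
$$|f(z)-f_d(z)|\le CN\exp(-d+4\theta\sqrt d+8\theta^2)\to0.$$
Off this set, $\Xi=\infty$. Hence $\Xi(y^\circ)\ge u^{1/4}$ with probability tending to one. By Step 1 the power tends to one, which is the required contradiction. ∎

**Proof of Corollary 1.** By Theorem 1, the index at $\pi_0$ is at least $2\alpha$. By linearity, the index at $\pi$ is at least $2\alpha\ell^{C'}$. Since $\kappa\theta^2\le A$ and $\ell\ge\log C'$, condition (2.3) holds for large $C'$. ∎

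**Proof of Corollary 2.** (i) Replace $r$ by a smaller value below one for which still $\vartheta<b(r)$, and let $c>1$ be the ratio of the two amplitudes. Since $\kappa\theta^2=o(\log p)$, Theorems 2 and 3 reduce the claim to
$$g:=EG(Z)\ge p^{b(r)-\vartheta-o(1)}.\tag{A.10}$$
Let $D(z,a)=\int e_b(z)\langle a,b\rangle^4\Lambda(db)$. Then $G^2=\int e_aD(\cdot,a)\,\Lambda(da)$, so a change of measure gives
$$g=\int E\frac{D(Z+a,a)}{G(Z+a)}\,\Lambda(da).$$
Keep only the atoms $a$ with $\Lambda(\{a\})\ge\pi/2$. Their total mass is at least $p\pi/2$.

Write $z=z^\perp+xa/\theta$ with $z^\perp\perp a$ and $x\ge0$. Split the integral defining $\nabla^4S(z)$ according to whether $\langle a,b\rangle\le\theta$. Nonnegativity of the kernel $\langle b,b'\rangle^4$ gives
$$G(z)\le e^xG(z^\perp)+D(z,a).$$
Since $e_b(Z^\perp)\le E\{e_b(Z)\mid Z^\perp\}$, the same nonnegativity and Jensen's inequality give $EG(Z^\perp)\le g$. So $G(Z^\perp)\le2g$ with probability at least $1/2$, independently of $x$.

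Put $q=\min(4r,1)$, and restrict to $0\le x-\sqrt{2q\log p}\le1$. For $z=Z+a$, this event has probability $p^{-(\sqrt q-\sqrt r)^2+o(1)}$. On it, $e^x=p^{o(1)}$ and
$$D(z,a)\ge\pi e_a(z)/2=p^{a_2+o(1)},\qquad a_2=2\sqrt{qr}-r-\vartheta.$$
With $a_1=1-\vartheta-(\sqrt q-\sqrt r)^2$, we obtain
$$g\ge p^{a_1-o(1)}\min(1,p^{a_2}/g).$$
Because $a_1\ge a_2$ and $(a_1+a_2)/2=b(r)-\vartheta$, (A.10) follows.

(ii) Here $r<1$ and $K_1=K_3=0$, and (3.1) gives $\|K_2\|\to0$. Put $l_j=e^{-\theta^2/2}\cosh(\theta x_j^{\rm T}Z)$, so that
$$G^2=\pi^2\theta^8\sum_{j,k}\rho_{jk}^4l_jl_k.$$
For $j\ne k$, $El_jl_k=\cosh(\theta^2\rho_{jk})=p^{o(1)}$. By (3.1), the off-diagonal part of $G^2$ has mean tending to zero.

For the diagonal part, split each term at $|x_j^{\rm T}Z|=x_0=\sqrt{2\log p}$. With $\Phi$ the standard normal distribution function,
$$E\Big(\sum_jl_j^2\Big)^{1/2}\le\{2pe^{\theta^2}\Phi(x_0-2\theta)\}^{1/2}+2p\,\Phi(\theta-x_0)\le p^{b(r)+o(1)}.$$
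Hence $EG(Z)\to0$. Theorem 3 gives $u\to0$, and Theorem 1 completes the proof. ∎
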